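# Exact convergence rates of prediction-correction methods for monotone linear variational inequalities with convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable monotone linear variational inequalities whose feasible set is given by linear inequalities and at most $m$ convex quadratic inequalities, such as balls. We determine all possible values of the best Hölder exponent $\theta\le 1$ in the projection residual error bound on bounded sets. They form a finite set, described by orbits of the tent map, with smallest element $1/(2^{m+1}-1)$. With their usual parameter restrictions, Liu's self-adaptive prediction-correction method, the extragradient method and the proximal point method converge linearly if $\theta=1$. Otherwise their distance to the solution set after $k$ steps, in the worst case over a sufficiently large ball of starting points, has exact order $k^{-\theta/(1-\theta)}$. With two balls, the sublinear orders that occur are precisely $k^{-1}$, $k^{-1/2}$, $k^{-1/3}$, $k^{-1/4}$ and $k^{-1/6}$.

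**Keywords.** Linear variational inequalities, Prediction-correction method, Hölder error bound, Tent map

**AMS Subject Classification:** 90C25, 90C33, 65K15

## 1 Introduction

Let $F(u)=Mu+q$, where the $N\times N$ matrix $M$ is positive semi-definite but need not be symmetric. The monotone linear variational inequality on a closed convex set $\Omega$ asks for $p\in\Omega$ such that
$$(u-p)^\top F(p)\ge 0,\quad\forall u\in\Omega. \tag{1}$$
Its solution set is denoted by $S$. Equilibrium and minimax problems lead to the case
$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad M=\begin{pmatrix}H&-A^\top\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad\Omega=X\times Y, \tag{2}$$
where the projections onto $X$ and $Y$ are cheap.

Building on [2], Liu [1] solved (2) with an extra unconstrained variable $z$ that stands for $Ax-b$. Given $w^k=(x^k,y^k,z^k)$, the method predicts
$$\bar x^k=P_X[x^k-(Hx^k+c-A^\top y^k)/\mu_k],\qquad \bar y^k=P_Y[y^k-z^k/\mu_k].$$
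With $\delta_x=x^k-\bar x^k$, $\delta_y=y^k-\bar y^k$, $\delta_z=Ax^k-z^k-b$ and $B_k=\mu_kI-H$, it then corrects by
$$w^{k+1}=P_W[w^k-\alpha_kd^k],\quad d^k=\begin{pmatrix}B_k\delta_x+A^\top\delta_z\\ \mu_k\delta_y-A\delta_x+\delta_z\\ \delta_y-\delta_z\end{pmatrix},\quad \alpha_k=\frac{\tau\varphi_k}{\|d^k\|^2}. \tag{3}$$
Here $W=\{(x,y,z):x\in X,\ y\in Y\}$, $\varphi_k=\delta_x^\top B_k\delta_x+\mu_k\|\delta_y\|^2+\|\delta_z\|^2$, $0<\tau<2$, and $\mu_k$ is chosen adaptively. The simple sets named in [1] are orthants, boxes, balls, and the intersection of an orthant with a ball. Convergence is proved there without a rate. We ask: *which rates actually occur on such sets?*

Let $e(u)=u-P_\Omega[u-F(u)]$, and let $\theta^*$ be the supremum of the $\theta\in(0,1]$ for which every bounded set has a constant $C$ with
$$\operatorname{dist}(u,S)\le C\|e(u)\|^\theta. \tag{4}$$
For polyhedral $\Omega$ we have $\theta^*=1$ [3,4], and projection-type methods converge linearly [5]. On curved sets linear convergence can fail [6], although for conic programs strict complementarity restores it [7]. Estimates for general polynomial systems give exponents that depend on the dimension [8].

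More is known for symmetric $M$. Wang and Pang [9] proved error bounds with exponents $2^{-d}$ for convex quadratic systems (see also [10]). These give $\theta^*\ge1/(2^{m+1}-1)$ when $M$ is symmetric and there are $m$ quadratic constraints. For one ball, Jiang and Li [11] found the growth exponents $1/2$ and $1/4$, and Wang and Hu [12] obtained the stability exponent $1/3$ for least squares. Finally, when (4) holds with $\theta<1$, the standard Fejér argument gives the rate $O(k^{-\theta/(2(1-\theta))})$; see [13].

Our answer, for general monotone $M$, uses the tent map $T(x)=\min\{2x,1-2x\}$ on $[0,\frac12]$. Put
$$\operatorname{Orb}(a)=\{a,Ta,T^2a,\dots\}\cap(0,\tfrac12),$$
$$\mathcal A_m=\{a\in(0,\tfrac12]:\ \operatorname{Orb}(a)\text{ has at most $m$ points, none smaller than }a\}.$$
For solvable problems with linear constraints and at most $m$ convex quadratic constraints, we prove the following.

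1. The possible values of $\theta^*$ are exactly the numbers $a/(1-a)$ with $a\in\mathcal A_m$ (Theorems 2.1 and 3.1).
2. For each such problem with $\theta^*<1$, the error of (3) has exact order $k^{-\theta^*/(1-\theta^*)}$ in the worst case over a large ball of starting points, provided $\mu_k$ stays in a fixed compact subinterval of $(\|H\|,\infty)$ (Theorem 2.2). This exponent is twice the standard one.

No uniqueness, strict complementarity or constraint qualification is assumed.

The tent map arises for the following reason. Near a degenerate solution, a ball ties a tangential displacement of size $s^x$ to a normal displacement $s^{2x}$ and a multiplier $s^{1-2x}$. A nonsymmetric matrix can pass either of the last two on to the next ball as its tangential displacement.

Section 2 restricts the exponent and derives the rate. Section 3 constructs problems that attain every admissible value. Section 4 concludes.

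## 2 Error Bound and Convergence Rate

We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on the problem and on the method, bounded set or arc under discussion. We write $f\asymp g$ if also $g\lesssim f$. Three standard facts will be used.

- (Hoffman [14]) The distance to a nonempty polyhedron $\{u:Du\le f\}$ is at most a constant, depending only on $D$, times the largest constraint violation.
- (Robinson [3]) If a continuous piecewise affine map $\Phi$ has a zero, then $\operatorname{dist}(\cdot,\Phi^{-1}(0))\lesssim\|\Phi(\cdot)\|$ on bounded sets.
- ([15]) A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function $f$ of small $s>0$ is a convergent Puiseux series $\sum f_xs^x$, whose exponents are nonnegative rationals with a common denominator. The least exponent present is denoted by $\operatorname{ord}f$, with $\operatorname{ord}0=\infty$.

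**Assumptions:**

A. $\Omega=\{u:g_j(u)\le0,\ j\in J\}$, where $J$ is finite, each $g_j$ is a convex quadratic with Hessian $G_j^\top G_j$, and at most $m$ of the $G_j$ are nonzero.

B. $u^\top Mu\ge0$ for all $u$.

C. $S\neq\emptyset$.

The set $S$ is closed and convex. For $u\in\Omega$ let $r(u)=\operatorname{dist}(0,F(u)+N_\Omega(u))$, where $N_\Omega$ is the normal cone. Then $\|e(u)\|\le r(u)$ on $\Omega$, and $r(u-e(u))\le(1+\|M\|)\|e(u)\|$ for every $u$. Thus (4) holds on all bounded sets if and only if
$$\operatorname{dist}(u,S)\lesssim r(u)^\theta \tag{5}$$
holds on all bounded subsets of $\Omega$.

Constraints that vanish on all of $\Omega$ vanish on its affine hull. We delete them, restrict to that hull, and project $F$ and the normal vectors onto its direction space. This preserves $S$, $r$ and the assumptions. We may therefore suppose that some $u^\circ$ has $g_j(u^\circ)<0$ for all $j$. Then every $\xi\in N_\Omega(u)$ equals $\sum\lambda_j\nabla g_j(u)$ with *multipliers* $\lambda_j\ge0$ satisfying $\lambda_jg_j(u)=0$. They are bounded when $u$ and $\xi$ are, since $\xi^\top(u-u^\circ)\ge\sum\lambda_j|g_j(u^\circ)|$.

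Let $I=\{j:g_j=0\text{ on }S\}$. For $j\in I$, the maps $G_ju$ and $\nabla g_j(u)$ are constant on $\operatorname{aff}S$. Call the constant gradient $n_j$. The affine maps
$$t_j(u)=G_j(u-p),\qquad \nu_j(u)=-n_j^\top(u-p)$$
do not depend on $p\in\operatorname{aff}S$, and
$$g_j=\tfrac12\|t_j\|^2-\nu_j,\qquad\nabla g_j=n_j+G_j^\top t_j\qquad(j\in I). \tag{6}$$
Define the convex set
$$Z=\Big\{(p,\pi)\in S\times\mathbb R^I_+:\ F(p)+\sum_{j\in I}\pi_jn_j=0\Big\}.$$

**Lemma 2.1.** (a) If $u\in\Omega$, $p\in S$, and $\xi\in N_\Omega(u)$ has multipliers $\lambda_j$, then
$$\xi^\top(u-p)\ge\sum_{j\in I}\lambda_j\nu_j(u)+\sum_{j\notin I}\lambda_j|g_j(p)|.$$

(b) $Z$ projects onto $S$, and $F(p)^\top(u-p)=\sum_{j\in I}\pi_j\nu_j(u)$ for $(p,\pi)\in Z$.

(c) For $u$ in a bounded subset of $\Omega$ and any $\lambda\in\mathbb R_+^I$,
$$\operatorname{dist}(u,S)\lesssim\operatorname{dist}(u,\operatorname{aff}S)+\Big\|F(u)+\sum_{j\in I}\lambda_jn_j\Big\|.$$

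**Proof.** If $\lambda_j>0$, then $g_j(u)=0$ and $\nabla g_j(u)^\top(u-p)=\frac12\|G_j(u-p)\|^2-g_j(p)$. Together with (6), this gives (a).

Let $u^*$ lie in the relative interior of $S$, so that $g_j(u^*)<0$ for $j\notin I$. If $p\in S$, then $-F(p)^\top(p-u^*)\le-F(u^*)^\top(p-u^*)\le0$. By (a), the multipliers of $-F(p)\in N_\Omega(p)$ vanish outside $I$. This gives (b).

For (c), let $P$ be the polyhedron of all $p\in\operatorname{aff}S$ with $-F(p)\in\operatorname{cone}\{n_j:j\in I\}$. Then $S=\{p\in P:g_j(p)\le0,\ j\notin I\}$. Let $\delta$ be the right side of (c). Hoffman's bound gives $p\in P$ with $\|u-p\|\lesssim\delta$, and we may take the nearest such point. Hence $g_j(p)\lesssim\delta$, and moving $p$ a distance $O(\delta)$ towards $u^*$ gives a point of $S$. Q.E.D.

From now on we fix $(u^*,\pi^*)$ in the relative interior of $Z$. Then $u^*$ is in the relative interior of $S$. Put $I_+=\{j\in I:\pi_j^*>0\}$ and $I_0=I\setminus I_+$. For $j\in I_0$ we have $\pi_j=0$ throughout $Z$.

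We call $u$ an *$(\epsilon,\Delta)$-solution* if $g_j(u)\le\Delta$ for all $j$ and
$$F(v)^\top(u-v)\le\Delta+\epsilon\|u-v\|,\quad\forall v\in\Omega. \tag{7}$$
The next lemma is a Brøndsted–Rockafellar argument, as in [16].

**Lemma 2.2.** Let $0<\theta\le1$ and $a=\theta/(1+\theta)$, and let (5) hold on $\Omega\cap V$ with $V$ bounded. Let $u$ be an $(\epsilon,\Delta)$-solution with $\epsilon\ge0$ and $\Delta>0$, and put $d=\operatorname{dist}(u,S)$. If the closed ball of radius $d/2$ about $u$ lies in $V$, then $d\lesssim\epsilon^\theta+\Delta^a$.

**Proof.** We may assume $\epsilon,\Delta\le1$ and $d>0$. Moving $u$ towards $u^\circ$ gives $u'\in\Omega$ with $\|u-u'\|\lesssim\Delta$. If $\|u-u'\|>d/4$, we are done, so assume otherwise. Since $\|F(v)\|\lesssim1+\|u'-v\|$, the point $u'$ satisfies (7) with some $\epsilon'\lesssim\epsilon+\Delta$ and $\Delta'\asymp\Delta$.

Put $\beta=4\epsilon'/d+16\Delta'/d^2$, and let $v$ solve the strongly monotone inclusion $\beta(u'-v)\in F(v)+N_\Omega(v)$. Then
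$$\beta\|u'-v\|^2\le F(v)^\top(u'-v)\le\Delta'+\epsilon'\|u'-v\|,$$
which forces $\|u'-v\|\le d/4$. Hence $v\in V$ and
$$d/2\le\operatorname{dist}(v,S)\lesssim(\beta d)^\theta\lesssim\epsilon^\theta+(\Delta/d)^\theta.$$
The claim follows. Q.E.D.

**Remark 2.1.** The number $T^ia$ is the distance from $2^ia$ to the nearest integer. If $a\in\mathcal A_m$, then $T^ia=T^ja$ for some $i<j\le m+2$, so $(2^j\pm2^i)a$ is an integer for one choice of sign. Thus $\mathcal A_m$ is finite. Its least element is $2^{-m-1}$, because for smaller $a$ the points $a,2a,\dots,2^ma$ all lie in $\operatorname{Orb}(a)$. Points that are extremal in their own orbit are classical in the theory of unimodal maps; see [17].

The main step shows that an arc of approximate solutions whose exponent is outside $\mathcal A_m$ cannot be the worst one. Studying convex inequalities through orders of Puiseux series is a standard tropical device; see [18].

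**Lemma 2.3.** Let $a\in(0,\frac12)\setminus\mathcal A_m$ be rational. Let $u(s)\in\Omega$ be a bounded semialgebraic arc with
$$\operatorname{dist}(u(s),S)\asymp s^a,\qquad r(u(s))\le s^{1-a}\qquad(s\downarrow0).$$
Then there are $\tilde a\in(0,a)$ and $(O(s^{1-a}),O(s))$-solutions $\tilde u(s)$, with the same limit as $u(s)$, such that $\operatorname{dist}(\tilde u(s),S)\asymp s^{\tilde a}$.

**Proof.** *Step 1: orders along the arc.* Choose $\xi\in N_\Omega(u)$ with $\|F(u)+\xi\|\le s^{1-a}$, together with multipliers $\lambda_j$, semialgebraically in $s$. Put
$$p^0=P_S[u],\qquad p=(1-s^a)p^0+s^au^*,\qquad h=u-p=O(s^a).$$
For $j\in I$ write $t_j=G_jh$ and $\nu_j=-n_j^\top h$. By monotonicity,
$$F(p)^\top h+\xi^\top h\le(F(u)+\xi)^\top h=O(s), \tag{8}$$
and both terms on the left are nonnegative. For $j\notin I$ we have $|g_j(p)|\gtrsim s^a$, so Lemma 2.1(a) gives $\lambda_j=O(s^{1-a})$.

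It follows that $F(p^0)+\sum_I\lambda_jn_j=O(s^a)$. By Lemma 2.1(b) and Hoffman's bound, there is a semialgebraic $\pi^0$ with $(p^0,\pi^0)\in Z$ and $\pi_j^0-\lambda_j=O(s^a)$. Set
$$\pi=(1-s^a)\pi^0+s^a\pi^*,\qquad\omega_j=\lambda_j-\pi_j=O(s^a),\qquad\zeta_j=\lambda_jt_j.$$
Then $(p,\pi)\in Z$ and
$$Mh+\sum_{j\in I}(\omega_jn_j+G_j^\top\zeta_j)=O(s^{1-a}). \tag{9}$$

Let $\ell_j=\operatorname{ord}(\lambda_j+\pi_j)$. For $j\in I_0$ we have $\omega_j\ge0$ and $\ell_j=\operatorname{ord}\omega_j$. For $j\in I_+$ we have $\pi_j\gtrsim s^a$, so $\ell_j=\operatorname{ord}\pi_j\le a$. From (6), (8) and Lemma 2.1(a),(b),
$$2\operatorname{ord}t_j\ge\operatorname{ord}\nu_j,\qquad\operatorname{ord}\nu_j+\ell_j\ge1,\qquad2\operatorname{ord}\zeta_j\ge1+\ell_j. \tag{10}$$
The third inequality follows from the first two and $\operatorname{ord}\zeta_j\ge\ell_j+\operatorname{ord}t_j$. Consequently, if it is an equality between finite numbers, then
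$$\operatorname{ord}\zeta_j=1-\operatorname{ord}t_j. \tag{11}$$

By (10), $\zeta_j=O(s^{1/2})$, and so $F(u)+\sum_I\lambda_jn_j=O(s^{1/2})$. Let $\Pi$ be the projection onto the orthogonal complement of the direction space of $\operatorname{aff}S$. Lemma 2.1(c) now gives $\operatorname{ord}\Pi h=a$.

*Step 2: moving the exponents.* Let $\Theta$ be the set of finite values of $\operatorname{ord}t_j$, $j\in I$. It has at most $m$ elements, all at least $a$. Since $a\notin\mathcal A_m$, there is a least $k\ge0$ with $T^ka\in(0,\frac12)\setminus\Theta$. The numbers $a,Ta,\dots,T^ka$ are distinct and lie in $(0,\frac12)$, and
$$T^ia\in\Theta\subset[a,\infty)\quad\text{for }i<k. \tag{12}$$
For $0\le i\le k$ let $x_i\in\{T^ia,1-T^ia\}$ be the fractional part of $2^ia$. We call these numbers *marked*. They are distinct, and if $x$ is marked then $1-x$ is not. In particular, $\frac12$ and $1-a$ are unmarked.

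Put $\Lambda=2^k/T^ka$. For a small $\delta>0$ define
$$\phi(x_i)=x_i-2^i\delta,\qquad\phi(x)=x+\Lambda\delta\quad\text{for unmarked }x,$$
and let $\tilde a=\phi(a)=a-\delta$. For a Puiseux series $f=\sum f_xs^x$ put
$$\tilde f=\sum_{x<1}f_xs^{\phi(x)}.$$
We apply this linear operation to $h,\omega_j,\zeta_j$ and to linear functions of them. Only finitely many exponents are involved. For small $\delta$, the map $\phi$ is increasing on these exponents together with $\frac12$ and $1-a$. So a series of order $x<1$ keeps its leading coefficient and acquires order $\phi(x)$, while a series of order at least $1$ becomes zero.

Therefore (9) holds for $\tilde h,\tilde\omega_j,\tilde\zeta_j$. Moreover $\tilde h,\tilde\omega_j=O(s^{\tilde a})$ and $\|\Pi\tilde h\|\asymp s^{\tilde a}$. For small $s$ we have $\tilde\nu_j\ge0$, and $\tilde\omega_j\ge0$ when $j\in I_0$.

The pair $(p,\pi)$ must stay in $Z$, so we treat it differently. Let $\gamma=1-\Lambda\delta$ if $x_k<\frac12$, and $\gamma=1+\Lambda\delta$ otherwise. In these two cases, respectively,
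$$\gamma x_k=\phi(x_k),\qquad\gamma(1-x_k)=1-\phi(x_k). \tag{13}$$
With a small constant $\kappa>0$, set
$$(\hat p,\hat\pi)=(1-s^{\tilde a})\big(p(s^\gamma),\pi(s^\gamma)\big)+s^{\tilde a}(u^*,\pi^*)\in Z,$$
$$\tilde u=\hat p+\kappa\tilde h,\qquad\hat\lambda_j=\hat\pi_j+\kappa\tilde\omega_j\ge0.$$
Then $\tilde u$ has the required limit and the required distance from $S$. If $\ell_j\ge1$, then $\hat\lambda_j=0$. Otherwise $\hat\lambda_j\asymp s^{\hat\ell_j}$, where
$$\hat\ell_j=\phi(\ell_j)\quad(j\in I_0),\qquad\hat\ell_j=\min\{\gamma\ell_j,\tilde a\}\quad(j\in I_+).$$
In both cases $|\hat\ell_j-\ell_j|\le\Lambda\delta$.

*Step 3: the inequalities (10) survive.* We claim that, for small $\delta$ and all $j\in I$,
$$\|\tilde t_j\|^2\lesssim\tilde\nu_j+s,\qquad\hat\lambda_j\tilde\nu_j\lesssim s,\qquad\|\tilde\zeta_j\|^2\lesssim s\hat\lambda_j. \tag{14}$$
If $\operatorname{ord}\nu_j\ge1$, then $\operatorname{ord}t_j\ge\frac12$, and the first bound holds because $\phi(\frac12)>\frac12$. In every other case where one of the inequalities (10) involves an order that is at least $1$, the left side of the corresponding bound in (14) is zero.

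We may thus assume that the orders involved are below $1$. Each moves by at most $\Lambda\delta$, so strict inequalities persist. An equality in (10) also gives (14) when its leftmost order is unmarked, since that order increases by exactly $\Lambda\delta$. Three cases remain.

(i) Suppose $\operatorname{ord}t_j=x_i$ and $\operatorname{ord}\nu_j=2x_i<1$. Then $T^ia=x_i\in\Theta$, so $i<k$ and $\operatorname{ord}\nu_j=x_{i+1}$. The bound follows from $2\phi(x_i)=\phi(x_{i+1})$.

(ii) Suppose $\operatorname{ord}\nu_j=x_i$ and $\ell_j=1-x_i$. Then $\ell_j$ is unmarked. If $j\in I_0$, it increases by $\Lambda\delta$, which suffices. If $j\in I_+$, then $\ell_j<a$ because $a$ is marked. So $T^ia=\ell_j<a$, and (12) gives $i=k$. By (13), $\hat\ell_j=\gamma\ell_j=1-\phi(x_k)$, as required.

(iii) Suppose $\operatorname{ord}\zeta_j=x_i$ and $\ell_j=2x_i-1$. By (11), $T^ia=1-x_i\in\Theta$. So $i<k$ and $\ell_j=x_{i+1}$. Since $2\phi(x_i)=1+\phi(x_{i+1})$, it suffices to show $\hat\ell_j=\phi(x_{i+1})$. For $j\in I_0$ this is the definition. For $j\in I_+$ we have $x_{i+1}<a$, since $x_{i+1}\ne x_0$. Then (12) gives $i+1=k$, and (13) applies.

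*Step 4: $\tilde u$ is an approximate solution.* Take $\kappa$ small. For $j\in I$, (14) gives
$$g_j(\tilde u)=\tfrac12\kappa^2\|\tilde t_j\|^2-\kappa\tilde\nu_j\lesssim s.$$
For $j\notin I$, we have $g_j(\tilde u)\le s^{\tilde a}g_j(u^*)+O(\kappa s^{\tilde a})<0$. For $v\in\Omega$, monotonicity and the transformed relation (9) give
$$F(v)^\top(\tilde u-v)\le\sum_{j\in I}\Big[\hat\lambda_j\big(\kappa\tilde\nu_j-\nu_j(v)\big)+\kappa\tilde\zeta_j^\top\big(t_j(v)-\kappa\tilde t_j\big)\Big]+O(s^{1-a})\|\tilde u-v\|.$$
By (14), both $\hat\lambda_j\tilde\nu_j$ and $\|\tilde\zeta_j\|\|\tilde t_j\|$ are $O(s)$. Since $\nu_j(v)\ge\frac12\|t_j(v)\|^2$, the other two terms in the bracket sum to at most $\kappa^2\|\tilde\zeta_j\|^2/(2\hat\lambda_j)=O(s)$, and they vanish if $\hat\lambda_j=0$. This proves (7). Q.E.D.

**Theorem 2.1.** Under Assumptions A–C, the bound (4) holds on bounded sets with $\theta=\theta^*$, and $\theta^*/(1+\theta^*)\in\mathcal A_m$. In particular, $\theta^*\ge1/(2^{m+1}-1)$.

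**Proof.** Let $V_R$ be the closed ball of radius $R$ about $u^*$, and put
$$f_R(\epsilon)=\max\{\operatorname{dist}(u,S):\ u\in\Omega\cap V_R,\ r(u)\le\epsilon\}. \tag{15}$$
The graph of $N_\Omega$ is closed, so the maximum is attained and $f_R(\epsilon)\to0$ as $\epsilon\downarrow0$. The function $f_R$ is semialgebraic. Hence either $f_R(\epsilon)\asymp\epsilon^{\theta_R}$ with a rational $\theta_R\in(0,1)$, or $f_R(\epsilon)=O(\epsilon)$ and we put $\theta_R=1$. In both cases $\theta_R$ is the largest exponent in $(0,1]$ for which (5) holds on $\Omega\cap V_R$.

Since $\theta_R$ takes only countably many values, there are arbitrarily large $R<R'$ with $\theta_R=\theta_{R'}=:\theta$. Suppose that $a=\theta/(1+\theta)\notin\mathcal A_m$, so that $a<\frac12$. A semialgebraic maximizer in (15) for $\epsilon=s^{1-a}$ satisfies the hypotheses of Lemma 2.3. The resulting points $\tilde u(s)$ converge to a solution in $V_R$. Lemma 2.2, applied on $V_{R'}$, gives
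$$s^{\tilde a}\lesssim s^{(1-a)\theta}+s^a=2s^a,$$
which is false. So $a\in\mathcal A_m$. As $\mathcal A_m$ is finite and $\theta_R$ is nonincreasing, $\theta_R$ is eventually constant, and its final value is $\theta^*$. Q.E.D.

We now turn to algorithms. Let $\iota$ be an injective affine map from $\mathbb R^N$ into the space of iterates, and let $W^*=\iota(S)$. Consider a method that can be started from every point of $\iota(\Omega)$. We call it a *contraction scheme* if its iterates $w^k$ admit $\bar u^k,v^k\in\Omega$, $\xi^k\in N_\Omega(v^k)$, $\rho_k\ge0$ and $\beta_k\asymp1$ with
$$\|w^k-\iota\bar u^k\|+\|\bar u^k-v^k\|+\|F(v^k)+\xi^k\|\lesssim\rho_k \tag{16}$$
and, for all $u\in\Omega$,
$$\|w^{k+1}-\iota u\|^2\le\|w^k-\iota u\|^2-\rho_k^2-\beta_k\big[F(\bar u^k)^\top(\bar u^k-u)+(\xi^k)^\top(v^k-u)\big]. \tag{17}$$
The constants must be the same for all runs. These conditions survive the reduction to $\operatorname{aff}\Omega$ made above.

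**Lemma 2.4.** The following are contraction schemes.

(a) Method (3), with any rule that keeps $\mu_k$ in a fixed interval $[\mu_{\min},\mu_{\max}]$ with $\mu_{\min}>\|H\|$. If $\varphi_k=0$, we keep the iterate fixed.

(b) The extragradient method [19], $\bar u^k=P_\Omega[u^k-\beta F(u^k)]$ and $u^{k+1}=P_\Omega[u^k-\beta F(\bar u^k)]$, with $\beta>0$ and $\beta\|M\|<1$.

(c) The proximal point method $Q(u^k-u^{k+1})\in F(u^{k+1})+N_\Omega(u^{k+1})$, with $Q$ symmetric positive definite.

**Proof.** (a) Take $\iota(x,y)=(x,y,Ax-b)$ and $v^k=\bar u^k=(\bar x^k,\bar y^k)$. The prediction step shows that
$$\xi^k=(\mu_k\delta_x-Hx^k-c+A^\top y^k,\ \mu_k\delta_y-z^k)\in N_\Omega(\bar u^k).$$
Writing $d^k=(d_x,d_y,d_z)$, direct substitution gives
$$F(\bar u^k)+\xi^k=(d_x+A^\top d_z,\ d_y),\qquad w^k-\iota\bar u^k=(\delta_x,\delta_y,A\delta_x-\delta_z),$$
and $(d^k)^\top(w^k-\iota\bar u^k)=\varphi_k$. Both $\|d^k\|^2$ and $\|w^k-\iota\bar u^k\|^2$ are $O(\varphi_k)$. If $\varphi_k=0$, then (16) and (17) hold with $\rho_k=0$. Otherwise the Cauchy–Schwarz inequality gives $\|d^k\|^2\asymp\varphi_k$, so $\alpha_k\asymp1$. The same identities give
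$$(d^k)^\top(w^k-\iota u)=\varphi_k+(F(\bar u^k)+\xi^k)^\top(\bar u^k-u).$$
Since $\iota u\in W$, we have $\|w^{k+1}-\iota u\|\le\|w^k-\alpha_kd^k-\iota u\|$. Expanding the square yields (17) with $\beta_k=2\alpha_k$ and $\rho_k^2=(2-\tau)\alpha_k\varphi_k$. Then (16) holds too.

(b) Take $\iota=\mathrm{id}$, $v^k=u^{k+1}$ and $\xi^k=(u^k-v^k)/\beta-F(\bar u^k)$. Then
$$\|v^k-u\|^2=\|u^k-u\|^2-\|u^k-v^k\|^2-2\beta(F(\bar u^k)+\xi^k)^\top(v^k-u).$$
Put $\rho_k^2=(1-\beta\|M\|)(\|u^k-\bar u^k\|^2+\|\bar u^k-v^k\|^2)$. The projection inequality for $\bar u^k$ gives $2\beta F(\bar u^k)^\top(\bar u^k-v^k)\le\|u^k-v^k\|^2-\rho_k^2$. So (16) and (17) hold with $\beta_k=2\beta$.

(c) Take $\iota=Q^{1/2}$, $w^k=\iota u^k$, $\bar u^k=v^k=u^{k+1}$ and $\xi^k=Q(u^k-v^k)-F(v^k)$. With $\rho_k=\|w^k-w^{k+1}\|$ and $\beta_k=2$, (16) holds and (17) is an identity. Q.E.D.

Combining averaged iterates with an error bound is the idea behind restarted methods [20]. Our methods neither average nor restart, so the next proof must also pass from the average back to an actual iterate. This is where the quadratic constraints are used.

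**Theorem 2.2.** Let Assumptions A–C hold, and put $\theta=\theta^*$. For a contraction scheme, let $\mathcal E_k(R)$ be the supremum of $\operatorname{dist}(w^k,W^*)$ over all runs with $\|w^0-\iota u^*\|\le R$. If $\theta=1$, then $\mathcal E_k(R)$ tends to zero at least geometrically. If $\theta<1$, then
$$\mathcal E_k(R)\lesssim k^{-\theta/(1-\theta)}$$
for every $R>0$, and $\mathcal E_k(R)\asymp k^{-\theta/(1-\theta)}$ as $k\to\infty$ for every sufficiently large $R$.

**Proof.** For $u\in S$ both terms in the bracket of (17) are nonnegative. So the distance from $w^k$ to each point of $W^*$ is nonincreasing, and all points and multipliers below are bounded.

Suppose, after shifting the index, that $\operatorname{dist}(w^0,W^*)\le D$ with $0<D\le R$. For an integer $L\ge1$ put
$$\epsilon=D/L,\qquad\Delta=D^2/L,\qquad a=\theta/(1+\theta).$$
We shall prove that
$$\operatorname{dist}(w^L,W^*)\lesssim\epsilon^\theta+\Delta^a. \tag{18}$$

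*Step 1: the average.* Choose $p^0\in S$ with $\|w^0-\iota p^0\|\le D$, and let $p=(1-D/R)p^0+(D/R)u^*$. Then $\|w^0-\iota p\|\le2D$, and $|g_j(p)|\gtrsim D$ for $j\notin I$. From (16) and (17) with $u=p$,
$$\|w^k-\iota p\|+\|\bar u^k-p\|\lesssim D,\qquad\sum_{k<L}\big[\rho_k^2+(\xi^k)^\top(v^k-p)\big]\lesssim D^2. \tag{19}$$
Let $\bar u\in\Omega$ be the average of $\bar u^0,\dots,\bar u^{L-1}$ with weights $\beta_k$. Summing (17) at any $v\in\Omega$ and using monotonicity, we get
$$\Big(\sum_{k<L}\beta_k\Big)F(v)^\top(\bar u-v)\le2\|w^0-w^L\|\,\|w^0-\iota v\|\lesssim D(D+\|\bar u-v\|).$$
Thus $\bar u$ is an $(O(\epsilon),O(\Delta))$-solution.

*Step 2: one good iterate.* Each $\nu_j$ is affine and nonnegative on $\Omega$. So, by (19), the nonnegative numbers
$$\frac{\rho_k^2+(\xi^k)^\top(v^k-p)}{\Delta}+\sum_{j\in I:\ \nu_j(\bar u)>0}\frac{\nu_j(\bar u^k)}{\nu_j(\bar u)}\qquad(k<L)$$
have a bounded mean. If $\nu_j(\bar u)=0$, then every $\nu_j(\bar u^k)$ is zero. Hence some $k<L$ satisfies
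$$\rho_k^2+(\xi^k)^\top(v^k-p)\lesssim\Delta,\qquad\nu_j(\bar u^k)\lesssim\nu_j(\bar u)\quad(j\in I).$$
Fix this $k$, and let $\lambda_j$ be multipliers of $\xi^k$. Lemma 2.1(a) gives $\lambda_j\lesssim\Delta/D\le\sqrt\Delta$ for $j\notin I$. For $j\in I$ it gives $\lambda_j\nu_j(v^k)\lesssim\Delta$, and therefore $\|\lambda_jt_j(v^k)\|\lesssim\sqrt\Delta$. By (6) and (16),
$$\Big\|F(v^k)+\sum_{j\in I}\lambda_jn_j\Big\|+\sum_{j\in I}\big|\min\{\lambda_j,\nu_j(v^k)\}\big|\lesssim\sqrt\Delta. \tag{20}$$
The left side is the norm of a piecewise affine map that vanishes on $Z$. By Robinson's theorem there is a pair $(u',\lambda')$ with $\|u'-v^k\|\lesssim\sqrt\Delta$ and
$$F(u')+\sum_{j\in I}\lambda_j'n_j=0,\qquad\min\{\lambda'_j,\nu_j(u')\}=0\quad(j\in I).$$
The point $u'$ need not be feasible. However, for $v\in\Omega$ and $j\in I$,
$$F(v)^\top(u'-v)\le-\sum_{i\in I}\lambda'_i\nu_i(v)\le0,\qquad\|t_j(u')\|^2\lesssim\|t_j(\bar u^k)\|^2+\Delta\lesssim\nu_j(\bar u)+\Delta.$$

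*Step 3: combining the two points.* For a small constant $\kappa\in(0,\frac14]$, set
$$\hat u=(\tfrac34-\kappa)p+\tfrac14\bar u+\kappa u'.$$
For $j\in I$, we use (6), $\nu_j(u')\ge0$ and $\|t_j(\bar u)\|^2\le2\nu_j(\bar u)$ to obtain
$$g_j(\hat u)\le\kappa^2\|t_j(u')\|^2-\tfrac18\nu_j(\bar u)\lesssim\Delta.$$
For $j\notin I$ we have $g_j(u')\lesssim\sqrt\Delta\le D$, so $g_j(\hat u)\le\frac12g_j(p)+\kappa g_j(u')\le0$. Moreover $F(v)^\top(\hat u-v)\le\frac14F(v)^\top(\bar u-v)$ on $\Omega$, and $\epsilon\|\hat u-\bar u\|\lesssim\epsilon D=\Delta$. So $\hat u$ is also an $(O(\epsilon),O(\Delta))$-solution.

By Theorem 2.1 and Lemma 2.2, both $\bar u$ and $\hat u$ lie within $O(\epsilon^\theta+\Delta^a)$ of $S$. The point $u'$ is a fixed affine combination of $p,\bar u,\hat u$, so it lies within a distance of the same order from $\operatorname{aff}S$. So does $v^k$, because $\sqrt\Delta\lesssim\Delta^a$. Lemma 2.1(c) and (20) now give $\operatorname{dist}(v^k,S)\lesssim\epsilon^\theta+\Delta^a$. With (16) and the monotonicity of $\operatorname{dist}(w^k,W^*)$, this proves (18).

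Take $L=\lceil KD^{1-1/\theta}\rceil$. The right side of (18) is at most $(K^{-\theta}+K^{-a})D$. So for a large constant $K$, these $L$ steps reduce the bound $D$ to $D/2$. Adding the step counts for $D=R,R/2,R/4,\dots$ proves both upper bounds.

*Step 4: the lower bound.* Let $\theta<1$. Use (15) with a fixed large radius. For each small $\epsilon>0$ it gives a point $\check u\in\Omega$, in a fixed bounded set, with $r(\check u)\le\epsilon$ and $\operatorname{dist}(\iota\check u,W^*)\ge c_1\epsilon^\theta$. Start at $w^0=\iota\check u$ and put $\sigma_k=\|w^k-w^0\|$.

For $u=\check u$, the bracket in (17) is at least $F(\check u)^\top(\bar u^k-\check u)\ge-\epsilon\|\bar u^k-\check u\|$. By (16), there is a constant $c_2$ with
$$\sigma_{k+1}^2\le\sigma_k^2-\rho_k^2+2c_2\epsilon(\sigma_k+\rho_k)\le(\sigma_k+c_2\epsilon)^2.$$
Hence $\operatorname{dist}(w^k,W^*)\ge c_1\epsilon^\theta-c_2k\epsilon$. Choosing $\epsilon^{1-\theta}=c_1/(2c_2k)$ completes the proof. Q.E.D.

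## 3 Examples Attaining the Exponents

It remains to show that every value allowed by Theorem 2.1 occurs.

**Example 1.** Let $a\in\mathcal A_m$ with $a<\frac12$, and list $\operatorname{Orb}(a)$ as $a_0=a,a_1,\dots,a_{l-1}$. Call the index $i$ *low*, *middle* or *high* according as $a_i<\frac14$, $a_i=\frac14$ or $a_i>\frac14$. For low and high $i$, define $i^+$ by $a_{i^+}=Ta_i$.

Take real variables $\eta_i,\nu_i,\pi_i$ for each $i$, and a further variable $\chi_i$ for each high $i$. For low $i$, the symbol $\chi_i$ means $\pi_i$. Let $t_i=\eta_i$ for $i\ge1$, and let $t_0$ be the vector made of $\eta_0$ and all the $\pi$ and $\chi$ variables. The set $\Omega$ is the product of the $l$ unit balls
$$\|t_i\|^2+(\nu_i-1)^2\le1.$$
The linear map $F$, with components indexed by the variables, is
$$F_{\nu_i}=\pi_i,\qquad F_{\eta_i}=-\sum_{j:\ j^+=i}\chi_j,$$
$$F_{\pi_i}=\begin{cases}\eta_{i^+}-\nu_i,&i\text{ low},\\ \pi_i-\nu_i,&i\text{ middle},\\ \chi_i-\nu_i,&i\text{ high},\end{cases}\qquad F_{\chi_i}=\eta_{i^+}-\pi_i\quad(i\text{ high}).$$
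All cross terms cancel, so $u^\top F(u)=\sum_{i\text{ middle}}\pi_i^2\ge0$. Clearly $0\in S$. The low indices reproduce the repeated squaring familiar from [9,10]. The high indices supply the second branch of the tent map.

**Theorem 3.1.** The problem in Example 1 has $S=\{0\}$ and $\theta^*=a/(1-a)$. For $m\ge1$, every number $a/(1-a)$ with $a\in\mathcal A_m$ is therefore the exponent $\theta^*$ of a monotone problem on a product of $m$ unit balls.

**Proof.** Let $u\in\Omega$ and $\xi\in N_\Omega(u)$ satisfy $\|F(u)+\xi\|\le\epsilon$, with $\epsilon>0$ small. Put
$$s=\max\{\epsilon\|u\|,\ \epsilon^{1/(1-a)}\}\le1.$$
Write the $i$th block of $\xi$ as $(\zeta_i,-\lambda_i)$. Its inner product with $(t_i,\nu_i)$ is the value of the support function of the $i$th ball, namely
$$\sigma_i=(\|\zeta_i\|^2+\lambda_i^2)^{1/2}-\lambda_i\ge0.$$
Since $\sum\sigma_i+u^\top F(u)\le s$, we have
$$\|t_i\|^2\le2\nu_i,\qquad\|\zeta_i\|^2\le s^2+2s|\lambda_i|,\qquad\lambda_i\ge-s/2, \tag{21}$$
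and $|\pi_i|\le\sqrt s$ for middle $i$. Define
$$E=1+\max_i\max\{\|t_i\|s^{-a_i},\ \|\zeta_i\|s^{a_i-1}\}.$$
The quantities $|\pi_i-\lambda_i|$, $|F_{\pi_i}|$ and $|F_{\chi_i}|$ are at most $\epsilon+\|\zeta_0\|\le Es^{1-a}$. Hence $\chi_j\ge-2Es^{1-a}$ for all low and high $j$. Because $a_i\ge a$, we also have $|F_{\eta_i}|\le\epsilon+\|\zeta_i\|\le Es^{1-a_i}$. Together these give $|\chi_j|\lesssim Es^{1-a_{j^+}}$.

Up to errors $O(Es^{1-a})$, the pair $(\nu_i,\lambda_i)$ equals $(\eta_{i^+},\chi_i)$ for low $i$, $(\pi_i,\pi_i)$ for middle $i$, and $(\chi_i,\eta_{i^+})$ for high $i$. In each case
$$\nu_i\lesssim Es^{2a_i},\qquad|\lambda_i|\lesssim Es^{1-2a_i}.$$
Substituting in (21) gives $(E-1)^2\lesssim E$. So $E$ is bounded and $\|u\|\lesssim s^a$. By the choice of $s$, this means $\|u\|\lesssim\epsilon^{a/(1-a)}$. Thus $S=\{0\}$ and $\theta^*\ge a/(1-a)$.

For the reverse inequality, define $u(s)$ by
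$$\eta_i=\kappa s^{a_i},\quad\nu_i=\kappa s^{2a_i},\quad\pi_i=\kappa s^{1-2a_i},\quad\chi_i=\nu_i\ \ (i\text{ high}).$$
All exponents here are at least $a$. So $\|u(s)\|\asymp s^a$, and $u(s)\in\Omega$ for a small constant $\kappa>0$. At this point $F_{\pi_i}=F_{\chi_i}=0$, $F_{\eta_i}=O(s^{1-a_i})$ and $u^\top F(u)=O(s)$. Every $v\in\Omega$ has $\nu_i(v)\ge\frac12\eta_i(v)^2$, and therefore
$$F(v)^\top(u-v)\le F(u)^\top(u-v)\le u^\top F(u)+\sum_i\frac{F_{\eta_i}^2}{2\pi_i}=O(s).$$
So $u(s)$ is a $(0,O(s))$-solution. Lemma 2.2 gives $s^a\lesssim s^{\theta^*/(1+\theta^*)}$, that is, $\theta^*\le a/(1-a)$.

If $l<m$, we add balls in new variables that do not enter $F$ and whose components of $F$ are zero. This leaves $\theta^*$ unchanged. For $a=\frac12$, take $F=0$. Q.E.D.

Table 1 lists all possibilities for $m\le3$. It is obtained by tracing preimages of $\frac12$ and of the cycles of $T$ of length at most three.

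Table 1: Exponents by the least number $m$ of quadratic constraints required

| $m$ | $a$ | $\theta^*$ | $\rho$ in the worst-case order $k^{-\rho}$ |
|---|---|---|---|
| 0 | 1/2 | 1 | linear convergence |
| 1 | 1/3, 1/4 | 1/2, 1/3 | 1, 1/2 |
| 2 | 1/5, 1/6, 1/8 | 1/4, 1/5, 1/7 | 1/3, 1/4, 1/6 |
| 3 | 3/16, 1/7, 1/9, 1/10, 1/12, 1/16 | 3/13, 1/6, 1/8, 1/9, 1/11, 1/15 | 3/10, 1/5, 1/7, 1/8, 1/10, 1/14 |

**Example 2.** Consider a solvable monotone problem (2) in which each of $X$ and $Y$ is a polyhedron intersected with at most one ball. Then $m\le2$. So method (3), under the condition of Lemma 2.4(a), either converges linearly or has one of the worst-case orders
$$k^{-1},\quad k^{-1/2},\quad k^{-1/3},\quad k^{-1/4},\quad k^{-1/6}.$$
The minimax test problem of [1] has $m=1$, so only the first two sublinear orders are possible there.

All five orders occur with $X$ and $Y$ unit balls. In Example 1, let $x$ be the variables of ball $0$ and let $y$ be the rest. The $y$-components of $F$ depend only on $x$, and $u^\top F(u)$ does not involve $y$. Hence $M$ has the form (2), and a translation centres the balls at the origin.

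**Remark 3.1.** Some gaps persist for every $m$. The orbit of $a\in\mathcal A_m$ avoids the interval $(\frac{1-a}2,\frac12)$, which $T$ maps into $(0,a)$. That interval contains

- $a$, if $a\in(\frac13,\frac12)$;
- $Ta$, if $a\in(\frac15,\frac14)\cup(\frac14,\frac13)$;
- $T^3a=2-8a$, if $a\in(\frac3{16},\frac15)$.

So the five largest values of $\theta^*$, over all $m$ and all dimensions, are $1,\frac12,\frac13,\frac14,\frac3{13}$. In particular, under Assumptions A–C, if (4) holds on bounded sets with some $\theta>\frac12$, then it holds with $\theta=1$.

## 4 Conclusions

For solvable monotone linear variational inequalities with linear constraints and at most $m$ convex quadratic constraints, we have found all possible exponents of the projection residual error bound on bounded sets. For each such problem, this exponent decides whether the three methods of Lemma 2.4 converge linearly, uniformly on bounded sets of starting points. When they do not, it gives the exact worst-case order of their error. The constants depend on the problem and are not explicit. The starting point in the lower bound may depend on $k$, and we have not shown that a single trajectory always attains the worst-case order.
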